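# The price of induction in PAC-MDL bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-MDL bound turns a short description of labels into a guarantee on test points that the decoder has seen. We ask what such a description guarantees about true error. Suppose the labels of $m$ random examples can, with probability one, be sent in $k$ bits to a decoder who knows the unlabeled points, and a classifier must be learned from $m$ examples. For the worst language, the best error attainable with confidence $1-\delta$ is $(1+o(1))k/(2m\delta)$ when $k\ge\log_2(1/\delta)$, and $(1+o(1))/(m\sqrt{2\delta})$ when $k=1$, as $\delta$ and these errors tend to zero. Lossy compression fares worse: for every large $m$, one bit can always get 99% of the labels right while every learner, on some such distribution, has true error above 10% with probability 6%. The hard languages depend on $m$ and use very large domains.

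## 1 Introduction

By Occam's razor [6], a $k$-bit hypothesis that fits $m$ random examples has true error at most $(k\ln2+\ln\frac1\delta)/m$, except with probability $\delta$. Blum and Langford [5] read this as a fact about a game. Alice holds labeled examples, Bob holds the same examples without labels, and Alice sends a string from which Bob recovers the labels. Blum and Langford allow any decoding rule, so the string need not name a hypothesis. Their PAC-MDL bound has the same form as Occam's razor, but it is transductive: it covers only test points that were mixed into Bob's input.

Can the test points be left out? Blum and Langford observe that the string itself may be useless on new data. This does not settle the question, because Alice can build a classifier in other ways. For instance, she can substitute a new point for each training point in turn, run the decoder on every string, and combine the answers.

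We show that no method recovers a bound of the Occam form, and we measure what can be recovered. Assume that a sample of size $m$ compresses to $k$ bits with probability one, and that the learner receives $m$ examples. For the worst language and the best learner:

- If $k\ge\log_2(1/\delta)$, the error at confidence $1-\delta$ is asymptotic to $k/(2m\delta)$.
- If $k=1$, it is asymptotic to $1/(m\sqrt{2\delta})$.
- For fixed $k\ge2$ and $\epsilon<1/4$, the probability of error above $\epsilon$ lies between $\Omega(m^{-1-1/k})$ and $o(1/m)$.
- If the string may get a fixed positive fraction of the labels wrong, that probability does not tend to zero at all.

The first two statements hold as $\delta$ and the stated error tend to zero.

The closest earlier work is of three kinds.

1. **Particular learners with heavy tails.** Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1] construct one-inclusion learners with error $\Omega(d/(m\delta))$ on classes of VC dimension $d$. Bian and Barber [4] give related examples for conformal prediction. There the algorithm is chosen to behave badly, and on the classes of [1] other learners pay only $\log(1/\delta)$. Our lower bounds hold for all learners.
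2. **Transductive-to-inductive conversions.** Leave-one-out guarantees yield high-confidence classifiers if they also hold on prefixes of the sample [2], or if further examples are supplied [8]. We show that some such resource is necessary, even under probability-one compression.
3. **Later PAC-MDL bounds.** Extensions and applications such as [16, 18] keep a test or ghost sample in the game.

### 1.1 Hiding a label from every subsample

A learner classifying a new point $x$ holds $m+1$ points. It can therefore run Bob on $m$ different samples that contain $x$. We must make all $m$ runs uninformative about $x$, although each leaves at most $k$ labels undetermined. For some training sets, this must happen for many $x$ at once.

Give each point a long random bit string, and write a sample as the rows of a matrix. A column *isolates* a row if that row holds its only 1. The rows isolated by the first $k$ isolating columns are those whose labels Alice must send. Suppose the training matrix has an unusually early all-zero column. Every new point with a 1 there is then isolated early, whichever training point it replaces. Secret sharing ensures that the unlabeled points reveal the remaining labels and nothing more.

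Random isolation goes back to Valiant and Vazirani [17]. The sharing scheme is the standard one for a list of authorized sets [3], and spreading a secret over examples appears in [7].

### 1.2 Why short strings are different

The one-inclusion argument [12] gives expected error about $k/(2m)$, and Markov's inequality then gives $k/(2m\delta)$. For strings of constant length one can do better, because the samples on which prediction is ambiguous cannot overlap freely. With one bit this yields a sharp second-moment bound. With more bits it leads to a hypergraph problem of Ruzsa–Szemerédi type [15].

## 2 The setup

Let $X$ be a standard Borel space, $Y=\{0,1\}$, and $m\ge2$. All maps are measurable. A *$k$-bit language* is a decoder
$$B:X^m\times\{0,1\}^k\to Y^m$$
such that permuting the points permutes the output labels. For distinct points, this amounts to handing Bob his input in sorted order, as in [5].

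A labeled sample is *described* if some string decodes to its labels. A distribution $D$ on $X\times Y$ is *described* if $S\sim D^m$ is described with probability one.

A learner knows $B$, receives $S\sim D^m$, and outputs a stochastic classifier $h:X\to[0,1]$. It may toss coins and use unlimited time, so in particular it can find Alice's string. Its true error is $e(h)=\mathbf E_{(x,y)\sim D}|h(x)-y|$. Define
$$\Delta(m,k,\epsilon)=\sup_{X,B}\ \inf_{\text{learners}}\ \sup_{D\text{ described}}\mathbf{Pr}\big(e(h)>\epsilon\big),$$
$$\epsilon^*(m,k,\delta)=\inf\{\epsilon>0:\Delta(m,k,\epsilon)\le\delta\}.$$
Any true-error bound that holds for all languages and depends only on $m$, $k$ and $\delta$ is at least $\epsilon^*$.

Our lower bounds are expressed through one quantity. Take a matrix with $m$ rows and infinitely many columns, whose entries are independently 1 with probability $\rho\in(0,1)$. Let $c^*$ be its first all-zero column. Call the matrix *$\kappa$-blind* if, whichever single row is deleted, fewer than $\kappa$ columns before $c^*$ have exactly one 1 in the remaining rows. Let $\mathrm{Blind}(m,\kappa,\rho)$ be the probability of this event. Throughout, $\theta=\rho/(1-\rho)$.

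**Lemma 1** *We have*
$$\mathrm{Blind}(m,1,\rho)\ge\frac1{1+m\theta+\binom m2\theta^2}.$$
*Also, for every $\lambda>0$ there are Poisson variables $A,A_1,\dots,A_m$, where $A$ has mean $\lambda$ and each $A_i$ is independent of $A$ with mean at most $\lambda\theta$, such that*
$$\mathrm{Blind}(m,\kappa,\rho)\ge\left(1-e^{-\lambda/(m\theta)}\right)\mathbf{Pr}\left(A+\max_iA_i<\kappa\right).$$

*Proof.* Attach to the columns, in order, the arrival times of a Poisson process of rate $(1-\rho)^{-m}$. The columns whose ones occupy exactly a given set of $j$ rows then arrive at rate $\theta^j$, independently for different sets.

A column has exactly one 1 after row $i$ is deleted only if it has weight one, or has weight two and a 1 in row $i$. So the matrix is 1-blind if the first column of weight at most two has weight zero. This gives the first inequality.

For the second, stop at time $\lambda/(m\theta)$. Let $A$ count the columns of weight one so far, and let $A_i$ count those of weight two with a 1 in row $i$. The matrix is $\kappa$-blind if an all-zero column has arrived and $A+\max_iA_i<\kappa$. These two events are independent. □

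## 3 Realizable Case

The lower bounds in this section follow from the general construction in Theorem 6 (Section 4). It shows that
$$\Delta(m,k,\epsilon)\ge\mathrm{Blind}(m,k,\rho)\qquad\text{whenever }1\le k<m\text{ and }0<2\epsilon<\rho<1.\tag{1}$$

**Theorem 2** *(Realizable inductive bound) For $1\le k<m$ and $\frac k{4m}\le\epsilon<\frac14$,*
$$\frac1{50}\left(\frac k{4\epsilon m}\right)^{1+1/k}\le\Delta(m,k,\epsilon)\le\frac{k+2}{2\epsilon(m+1)}.$$
*The upper bound holds for all $\epsilon>0$.*

So the failure probability decays polynomially in $\epsilon m$, whereas in Occam's razor it decays exponentially.

*Proof.* For the lower bound, take $\theta=4\epsilon$. Then $\theta<1$, $\rho>2\epsilon$ and $m\theta\ge k$. Apply Lemma 1 with
$$\lambda=\frac k{8e}\left(\frac k{m\theta}\right)^{1/k}.$$
If $A+\max_iA_i\ge k$, then either $\binom Ak\ge1$, or $A_i\binom{A+A_i-1}{k-1}\ge1$ for some $i$. By Markov's inequality and the Poisson factorial moments, the probability of this is at most
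$$\frac{\lambda^k}{k!}+m\lambda\theta\frac{(2\lambda)^{k-1}}{(k-1)!}
\le m\theta k\frac{(2\lambda)^k}{k!}
\le\frac{m\theta}{2k}\left(\frac{8e\lambda}k\right)^k=\frac12.$$
Here we used $k!\ge(k/e)^k$ and $k^2\le4^k/2$. The number $s=\lambda/(m\theta)$ is at most $1/(8e)$, so $1-e^{-s}\ge0.97s$. By (1),
$$\Delta(m,k,\epsilon)\ge\frac{0.97}{16e}\left(\frac k{m\theta}\right)^{1+1/k},$$
and $0.97/(16e)>1/50$.

The upper bound is the one-inclusion argument of [12]. For a list of $m+1$ points, let $W\subseteq Y^{m+1}$ consist of the labelings whose first $m$ entries are an output of $B$ on the first $m$ points. Then $|W|\le2^{k+1}$. Join two members of $W$ if they differ in one coordinate.

Any $v$ vertices of a cube span at most $\frac v2\log_2v$ edges [11]. If every $v$ vertices of a graph span at most $dv$ edges, for an integer $d$, then the graph has an orientation with out-degrees at most $d$ [10]. So we can fix, for each $W$, an orientation with out-degrees at most $\lceil(k+1)/2\rceil\le(k+2)/2$.

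To classify $x$, shuffle it uniformly with the training points and form $W$. If one member of $W$ agrees with the known labels, follow it. If two do, follow the head of their edge. Otherwise predict 0.

The true labeling lies in $W$ almost surely. Given the shuffled labeled list, the test position is uniform, and each position where a mistake would occur gives a different edge leaving the true labeling. Thus $\mathbf E\,e(h)\le(k+2)/(2(m+1))$. Markov's inequality finishes the proof. □

Allowing $\log_2(1/\delta)$ more bits changes the realizable PAC-MDL bound by at most a factor of two. Once strings are that long, we can identify the leading constant.

**Theorem 3** *(Markov's inequality is optimal) Along any sequence of parameters with $\delta\to0$, $k\ge\log_2(1/\delta)$ and $k/(m\delta)\to0$,*
$$\epsilon^*(m,k,\delta)=(1+o(1))\frac k{2m\delta}.$$

*Proof.* Since $k\to\infty$, the upper bound follows from Theorem 2.

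Fix $\eta\in(0,1/2)$, and apply Lemma 1 with
$$\lambda=(1-2\eta)k,\qquad\theta=\frac\lambda{(1+\eta)m\delta}.$$
Note that $\theta\to0$. Chebyshev's inequality gives $\mathbf{Pr}(A\ge(1-\eta)k)\to0$. Each $A_i$ has mean at most $k\theta$, and $m\le k/(\delta\theta)\le k2^k/\theta$. The Poisson Chernoff bound therefore gives
$$\mathbf{Pr}\left(\max_iA_i\ge\eta k\right)\le m\left(\frac{e\theta}\eta\right)^{\eta k}\le\frac e\eta\,k2^k\left(\frac{e\theta}\eta\right)^{\eta k-1}\to0,$$
because the last factor is eventually below $4^{-k}$.

Hence $\mathrm{Blind}(m,k,\rho)\ge(1-o(1))(1-e^{-(1+\eta)\delta})$, which eventually exceeds $\delta$. By (1),
$$\epsilon^*\ge\frac\rho2=(1-o(1))\frac{1-2\eta}{1+\eta}\cdot\frac k{2m\delta}.$$
Now let $\eta\to0$. □

### 3.1 One bit

For short strings we use a different learner. Call a label $b$ *admissible* at $x$ if substituting $(x,b)$ for any one member of $S$ always gives a described sample. If exactly one label is admissible, predict it. Otherwise set $h(x)=1/2$.

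The true label is almost surely admissible. So, almost surely, $e(h)=u(S)/2$, where $u(S)$ is the probability that both labels are admissible at a new point.

To bound the $t$-th moment of $u$, draw $N=m+t$ examples, indexed by $[N]$. Almost surely all their subsamples of size $m$ are described. For a $t$-set $P\subseteq[N]$, consider the subsample outside $P$. Let $M(P)$ be the set of its indices whose label can be flipped, alone, leaving the subsample described. Bob has at most $2^k$ outputs, and one of them is the true labeling, so
$$|M(P)|\le2^k-1.\tag{2}$$

Write $+$ and $-$ for adding and removing an element. Let $\mathcal G$ be the family of $t$-sets $Q$ such that
$$j\in M(Q-j+i)\quad\text{for all }j\in Q\text{ and }i\notin Q.\tag{3}$$
Condition (3) says that, after training on the examples outside $Q$, both labels are admissible at each example in $Q$. By independence and symmetry,
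$$\mathbf E\,u(S)^t=\frac{\mathbf E|\mathcal G|}{\binom Nt}.\tag{4}$$

**Theorem 4** *(One-bit bound) For $0<\epsilon<1/2$ and $\vartheta=2\epsilon/(1-2\epsilon)$,*
$$\frac1{1+m\vartheta+\binom m2\vartheta^2}\le\Delta(m,1,\epsilon)\le\frac1{2\epsilon^2(m+1)(m+2)}.$$
*Consequently, if $\delta\to0$ and $m\sqrt\delta\to\infty$, then*
$$\epsilon^*(m,1,\delta)=\frac{1+o(1)}{m\sqrt{2\delta}}.$$

Thus a single bit already rules out exponential confidence, even for error 0.49.

*Proof.* The lower bound follows from (1) and Lemma 1 as $\rho$ decreases to $2\epsilon$.

For the upper bound take $t=2$. We claim that $|\mathcal G|\le1$. If $\mathcal G$ contained disjoint pairs $\{a,a'\}$ and $\{b,b'\}$, then (3) would put both $a$ and $b$ in $M(\{a',b'\})$. If it contained distinct pairs $\{a,c\}$ and $\{b,c\}$, then both $a$ and $b$ would lie in $M(\{c,i\})$ for any fourth index $i$. Either case contradicts (2).

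So $\mathbf E\,u(S)^2\le1/\binom{m+2}2$. Since $e(h)>\epsilon$ means $u(S)^2>4\epsilon^2$, the upper bound follows.

When $\epsilon\to0$ and $\epsilon m\to\infty$, both bounds are $(1+o(1))/(2\epsilon^2m^2)$. This gives the last statement. □

### 3.2 A constant number of bits

We use the hypergraph removal lemma [9, 13, 14] in the following form. In a $(t-1)$-uniform hypergraph, a *simplex* is a $t$-set all of whose $(t-1)$-subsets are edges. For fixed $t\ge3$, a hypergraph on $N$ vertices with $o(N^t)$ simplices can be made simplex-free by deleting $o(N^{t-1})$ edges.

**Theorem 5** *(Short strings beat Markov's inequality) For fixed $k\ge2$ and $\epsilon>0$, we have $\Delta(m,k,\epsilon)=o(1/m)$.*

So at a fixed error level, a failure probability of order $1/m$ requires strings of unbounded length.

*Proof.* Use the learner of Section 3.1, with $t=2^k$ and $N\ge2t$.

Every $(t-1)$-set $F$ lies in fewer than $t$ members of $\mathcal G$. Indeed, if $F+j_1,\dots,F+j_t$ were distinct members, we could choose $i$ outside all of them. By (3), $M(F+i)$ would contain $j_1,\dots,j_t$, contradicting (2). A greedy choice therefore gives $\mathcal G'\subseteq\mathcal G$, with $|\mathcal G'|\ge|\mathcal G|/t^2$, in which no two members share $t-1$ elements.

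Let $\mathcal H$ be the hypergraph of all $(t-1)$-subsets of members of $\mathcal G'$. The members of $\mathcal G'$ are edge-disjoint simplices of $\mathcal H$. We claim that there are no other simplices.

Suppose $P\notin\mathcal G'$ is one. For each $i\in P$, there is $j_i\notin P$ with $P-i+j_i\in\mathcal G'$. The $j_i$ are distinct, since otherwise two members of $\mathcal G'$ would share $t-1$ elements. By (3), all $t$ of them lie in $M(P)$, contradicting (2).

So $\mathcal H$ has exactly $|\mathcal G'|\le N^{t-1}$ simplices, and destroying them takes $|\mathcal G'|$ deletions. The removal lemma gives $|\mathcal G'|=o(N^{t-1})$, uniformly over languages and samples. By (4), $\mathbf E\,u(S)^t=o(1/m)$. Markov's inequality applied to $u(S)^t$ completes the proof. □

## 4 The Agnostic Case

Say that $D$ is *$\alpha$-described* if, with probability one, some string decodes to a labeling with at most $\alpha m$ errors. Define $\Delta_\alpha$ like $\Delta$, using these distributions. Our main construction covers the lossless and lossy cases together.

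**Theorem 6** *(General lower bound) Let $1\le\kappa<m$, $0<2\epsilon<\rho<1$ and $\alpha\ge\kappa/(2m)$. Then*
$$\Delta(m,\kappa,\epsilon)\ge\mathrm{Blind}(m,\kappa,\rho)\qquad\text{and}\qquad\Delta_\alpha(m,1,\epsilon)\ge\mathrm{Blind}(m,\kappa,\rho).$$

Informally, a blind training set leaves the learner guessing on a region of probability $\rho$.

*Proof.* Fix a large integer $J$.

**Words and marks.** A *word* is an element of $\{0,1\}^{\mathbb N}$. Let $\mu$ be the distribution on words whose bits are independently 1 with probability $\rho$. A *name* is a finite string of length at least $J$. The *type* $\tau(\cdot)$ of a word or name is its first $J$ bits. Every type has probability at most $\nu=\max(\rho,1-\rho)^J$.

Given $m$ words or names, write their types as the rows of a matrix. Take the first $\kappa$ columns that have exactly one 1, or all such columns if there are fewer. The rows they isolate are *marked*. At most $\kappa$ rows are marked.

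**The distributions.** A *slot* is a pair $(G,g)$, where $G$ is a set of $m$ distinct names of equal length, and $g\in G$ is unmarked in $G$. There are countably many slots. A *key* consists of a function $f:\{0,1\}^J\to Y$ and, for each slot $(G,g)$, one bit for each name in $G$, such that these $m$ bits sum to $f(\tau(g))$ modulo 2. We call these bits *shares*.

Given a key, let the point $x(w)$ consist of the word $w$ and one bit for each slot $(G,g)$. This bit is the share of the prefix of $w$ that lies in $G$, or 0 if there is no such prefix. The distribution belonging to the key is the law of
$$\big(x(w),f(\tau(w))\big),\qquad w\sim\mu.$$

**The decoders.** Bob's $m$ words are almost surely distinct; if they are not, he outputs all zeros. He finds the least length, at least $J$, at which their prefixes are distinct, and lets $G$ be the set of these prefixes. For each unmarked $g\in G$, he adds the shares in slot $(G,g)$ and obtains the correct label.

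In the lossless language, he reads the labels of the marked points from a $\kappa$-bit string, in lexicographic order of their words. In the lossy language, he gives all marked points the label named by a single bit, and the better bit makes at most $\kappa/2$ errors. Neither decoder depends on the key. So every key gives a distribution that is described by the first language and $\alpha$-described by the second.

**A blind sample.** Fix any learner. Choose the key at random: $f$ is uniform, and given $f$, the slots receive independent uniform shares subject to their sums.

Fix the learner's coins, and fix training words that form a $\kappa$-blind matrix with $c^*\le J$. Only the key remains random. Put
$$H=\{w:w_{c^*}=1\}.$$
Then $\mu(H)=\rho$, and $H$ is a union of types that do not occur in the training set.

If $w\in H$ replaces any one training word, then $w$ is marked. To see this, note that column $c^*$ isolates $w$. An earlier column that isolates another row also isolates it among the $m-1$ remaining training words, and by blindness there are fewer than $\kappa$ such columns.

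Let
$$Z(w)=|h(x(w))-f(\tau(w))|,\qquad I=\int_HZ\,d\mu.$$
Then $e(h)\ge I$. We show that $\mathbf EI=\rho/2$ and $\operatorname{Var}I\le\sqrt\nu$.

**The mean.** Call a name *known* if it is a prefix of a training word. Let $\mathcal C_0$ be the information consisting of all shares of known names and the values of $f$ on the training types. It determines the training sample, and hence $h$. Let $\mathcal C$ consist of $\mathcal C_0$ and all of $f$.

The values of $f$ outside the training types are independent of $\mathcal C_0$. Indeed, in a slot with an unknown name, the known shares are uniform whatever $f$ is. In any other slot, they encode the value of $f$ on a training type.

Let $w\in H$. None of its names is known. The slots $(G,g)$ containing one of its names are of two kinds.

- The other $m-1$ names are known. They then come from $m-1$ different training words, so the name of $w$ is marked in $G$. Thus $g$ is known, and the share of $w$ is determined by $\mathcal C_0$.
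- Some other name is unknown. We call the share of $w$ *free*. Given $\mathcal C$, the free shares of $w$ are independent uniform bits.

It follows that $q(w)=\mathbf E[h(x(w))\mid\mathcal C]$ is determined by $\mathcal C_0$. Let $q_v$ be its average over words of type $v$. Then
$$\mathbf E[I\mid\mathcal C]=\sum_{v}\mu(v)\,|q_v-f(v)|,$$
where the sum is over the types in $H$. Given $\mathcal C_0$, the terms are independent, with means $\mu(v)/2$ and variances at most $\mu(v)^2/4$. Hence
$$\mathbf EI=\rho/2,\qquad\operatorname{Var}\mathbf E[I\mid\mathcal C]\le\nu/4.\tag{5}$$

**The variance.** Two test points hold correlated shares, so we must check that the learner cannot use these to coordinate its mistakes. In this step everything is conditional on $\mathcal C$. The slots are then independent, and the unknown shares in each are uniform subject to one parity constraint.

Fix $w\in H$. For a type $v\ne\tau(w)$, let $F_v$ be the collection of shares of $w$ in slots that have exactly two unknown names, the other being of type $v$. Put $Z_v=\mathbf E[Z(w)\mid F_v]$ and $s_v^2=\operatorname{Var}Z_v$. The $F_v$ are disjoint collections of independent bits. So the centered $Z_v$ are projections of $Z(w)$ onto orthogonal subspaces, and
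$$\sum_vs_v^2\le\operatorname{Var}Z(w)\le\frac14.$$

Let $w'\in H$ have type $v\ne\tau(w)$. A free share of $w$ outside $F_v$ lies in a slot that either contains no name of $w'$ or contains at least three unknown names. These shares are therefore jointly independent of $F_v$ together with all shares of $w'$. Consequently,
$$\operatorname{Cov}(Z(w),Z(w'))=\operatorname{Cov}(Z_v,Z(w'))\le s_v/2.$$
For $w'$ of the same type as $w$, the covariance is at most $1/4$. By Cauchy–Schwarz,
$$\int_H\operatorname{Cov}(Z(w),Z(w'))\,d\mu(w')\le\frac\nu4+\frac12\sum_v\mu(v)s_v\le\frac{\nu+\sqrt\nu}4.$$
Integrating over $w$ gives the same bound on $\operatorname{Var}(I\mid\mathcal C)$. With (5), this yields $\operatorname{Var}I\le\sqrt\nu$.

**Conclusion.** By Chebyshev's inequality, $\mathbf{Pr}(I\le\epsilon)\le\sqrt\nu/(\rho/2-\epsilon)^2$. Averaging over the training words and coins as well as the key,
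$$\mathbf{Pr}(e(h)>\epsilon)\ge\mathrm{Blind}(m,\kappa,\rho)-\mathbf{Pr}(c^*>J)-\frac{\sqrt\nu}{(\rho/2-\epsilon)^2}.$$
Some key attains at least this average. The two subtracted terms do not depend on the learner, and they vanish as $J\to\infty$. □

### 4.1 A gap that does not close

**Corollary 7** *(Agnostic inductive bound) For fixed $\alpha,\epsilon\in(0,1/2)$,*
$$1-\exp\left(-\frac{\alpha(1-2\epsilon)^2}\epsilon\right)\le\liminf_{m\to\infty}\Delta_\alpha(m,1,\epsilon)\le\limsup_{m\to\infty}\Delta_\alpha(m,1,\epsilon)\le\frac\alpha\epsilon.$$

The ratio of the two ends tends to 1 as $\epsilon$ and $\alpha/\epsilon$ tend to zero. In that regime, training error $\alpha$ certifies only true error about $\alpha/\delta$, however large the sample.

*Proof.* For the lower bound, take $\kappa=2\lfloor\alpha m\rfloor$, fix $\rho\in(2\epsilon,1)$, and fix $0<s<2\alpha/(\theta(1+\theta))$. Apply Lemma 1 with $\lambda=sm\theta$. Each $A+A_i$ is Poisson with mean at most $sm\theta(1+\theta)$, which is below $\kappa$ by $\Omega(m)$. The Chernoff bound and a union bound give
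$$\mathrm{Blind}(m,\kappa,\rho)\ge(1-o(1))(1-e^{-s}).$$
Apply Theorem 6. Then let $s$ increase to $2\alpha/(\theta(1+\theta))=2\alpha(1-\rho)^2/\rho$, and let $\rho$ decrease to $2\epsilon$.

The upper bound is a standard exponential-weights argument. Replace the last training point by the test point, and decode both strings. Follow each with probability proportional to $e^{-\eta a}$, where $a$ is its number of errors on the $m-1$ labeled points.

Let $p$ be the corresponding distribution computed from all $m$ labels. Under $p$, the expected number of errors is at most $\alpha m+(\ln2)/\eta$. Omitting one label raises the probability of each string by a factor of at most $e^\eta$. By symmetry,
$$\mathbf E\,e(h)\le e^\eta\left(\alpha+\frac{\ln2}{\eta m}\right).$$
Take $\eta=m^{-1/2}$ and apply Markov's inequality. □

## 5 Comparison to standard bounds

### 5.1 The Occam's Razor bound

Take $m=1000$, one bit, and $\epsilon=0.05$. If the bit names a consistent hypothesis, the probability of error above $\epsilon$ is at most $2(0.95)^{1000}<2\cdot10^{-22}$. For a general language, Theorem 4 places the best possible guarantee between $1.5\cdot10^{-4}$ and $2\cdot10^{-4}$.

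In the lossy case, take $\alpha=0.01$ and $\epsilon=0.1$. For a one-bit hypothesis, the failure probability vanishes exponentially in $m$. By Corollary 7, the best guarantee for a general language stays above $0.06$ for all large $m$.

### 5.2 The PAC-MDL bound

Our hard distributions are easy in the transductive game of [5].

**Proposition 8** *The lossless language of Theorem 6 extends to every input size $m+n$, with strings of the same length $\kappa$. With probability one, Alice can send a string that makes no training errors and at most $\kappa$ errors on the $n$ test points.*

*Proof.* Bob recovers the label of each point that is unmarked in some $m$-element subsample containing it. At most $\kappa$ points remain, because any $\kappa+1\le m$ points lie in a common subsample, where at most $\kappa$ are marked. The string lists labels for the remaining points. Alice fills in the ones she knows and guesses the others. □

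The difficulty therefore comes from classifying new points one at a time. Revealing the test labels does not remove it in general. Applying our theorems with $m+n$ in place of $m$ gives the same lower bounds for a learner who receives the label of every point Bob saw.

## 6 Discussion

We draw three conclusions.

1. **Transduction is needed.** For arbitrary languages, no learner using only the compressed sample satisfies a true-error bound of the PAC-MDL form.
2. **The loss can be measured exactly.** We obtain the leading constant for one bit and for at least $\log_2(1/\delta)$ bits, when the error and $\delta$ are small.
3. **Lossy compression is weaker still.** At 95% confidence, no general bound depending only on string length, training error and sample size converges to the training error.

These results concern what a sample of a given size certifies. They do not say that sample complexity is polynomial in $1/\delta$. Our languages are promised to work only on $m$ or more points, and the conversions of [2, 8] can use examples beyond that threshold.

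Two questions remain open. For fixed $k\ge2$, we have not located the failure probability between $m^{-1-1/k}$ and $o(1/m)$. Also, our points are infinite bit sequences. Cutting off words and names at a large length gives a finite domain, at the cost of an arbitrarily small chance that a sample is not described, but the points remain enormous. We do not know whether the same lower bounds hold with points of polynomial length and a polynomial-time decoder.
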